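# Deep Sparse Factorization: Sharp Uniqueness Thresholds for Products of Sparse Matrices with Unknown Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a product of many sparse matrices determine its factors? We study this question for $M=W_1\cdots W_L$, where the factors are $n\times n$, their supports are unknown, and their non-zero entries are drawn from continuous distributions. For $k$-regular supports with a mild expansion property, we show that the planted factorization is the unique sparsest one whenever $L(k-1)\le n-3$. This bound cannot be relaxed in general. Uniqueness also survives compression: exactly $L(k-1)+2$ random combinations of the rows of $M$ are needed to determine the factors. For Bernoulli supports with $k$ expected entries per column, we show that uniqueness begins at $k\sim\log(nL)$ and ends at $kL\sim n$. The proof reduces the deep problem, one layer at a time, to a statement about the sparse vectors in the span of the columns of a single expander.

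## 1 Introduction

We consider a matrix that is known to be a product of several sparse matrices. Such products describe fast linear transforms, and they are fitted to dense operators to save time and storage (Le Magoarou and Gribonval, 2016). They are also the maps computed by sparse linear networks, where factorizing the matrix amounts to recovering the wiring and the weights (Neyshabur and Panigrahy, 2013).

Before asking for an algorithm, one would like to know that the problem has only one answer. Zheng, Riccietti and Gribonval (2021) point out that it is not known when exact sparse factorization is well-posed, and that optimal sampling bounds for it are open as well. Their results cover two factors and, in a companion paper, butterfly factors whose supports are given in advance.

Concretely, let $M=W_1W_2\cdots W_L$, where each $W_\ell\in\mathbb R^{n\times n}$ has about $k$ non-zero entries per column, in unknown positions. We are given $\tilde M=PM$ for a known matrix $P\in\mathbb R^{d\times n}$. The case $d=n$ is the uncompressed problem. Hidden units can be permuted and rescaled without changing $M$, and we regard factorizations that differ in this way as the same.

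After rescaling, the factors have $nL(k-1)+n$ free parameters, while $\tilde M$ has $nd$ entries. Counting therefore leaves room for uniqueness up to depth about $n/(k-1)$. However, a product of random sparse matrices is already dense at logarithmic depth, and from then on its zero pattern says nothing about the factors. This leads to our question: *up to what depth, and from how few measurements, are the factors of a sparse product uniquely determined?*

**Contributions.** We answer this question for square factors with expanding or random supports. In both cases the threshold is given by the parameter count.

Our starting point is an idea of Sharan, Tai, Bailis and Valiant (2019). If the support of a matrix expands and its non-zero entries are continuous random variables, then its columns are the only sparse vectors in their span. This cannot be applied to a deep product as it stands, since every factor is invertible and spans the whole space. We apply it to the space of first-order perturbations of the product instead. In a suitable limit this space splits column by column, and each piece involves few enough columns of a factor for expansion to apply.

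**Theorem 1 (informal).** *Let the supports of $W_1,\dots,W_L$ be $k$-regular expanders, and let the non-zero entries be random. If $L(k-1)\le n-3$, then with probability one every other factorization of $M$ into $L$ square factors has more non-zero entries. Moreover, $PM$ determines the factors, among all those with $k$-sparse columns, if and only if $d\ge L(k-1)+2$.*

The condition on the supports is deterministic and concerns each layer separately. It holds for explicit patterns with any $k\ge3$, and the same pattern may be used in every layer. The same method gives the thresholds for independently sampled supports.

**Proposition 1 (informal).** *Let each entry of each factor be non-zero with probability $k/n$. Up to factors $1+o(1)$ at the two ends, $PM$ determines the factors exactly when $\log(nL)<k<d/L$.*

These are uniqueness results, and we do not give an efficient algorithm for finding the factors. We do show that the solution is stable under sufficiently small noise (Appendix C).

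## 2 Related Work

Neyshabur and Panigrahy (2013) pose the problem of minimizing the total number of non-zero entries in a deep factorization. For random sign matrices with $n^{o(1)}\le k\le\tilde O(n^{1/6})$ and $L\le\tilde O(\sqrt n/k)$, they recover the planted factors in polynomial time, provided these are well conditioned. Arora et al. (2014) learn random non-linear networks of at most logarithmic depth. These algorithms find the planted solution but do not show that it is the unique sparsest one. Our results are complementary: they need continuous weights, exclude every competitor, and reach depth linear in $n$.

On identifiability, Malgouyres and Landsberg (2019) and Malgouyres (2020) give conditions in terms of a tensor lifting and apply them to convolutional networks. Their conditions allow one scalar per layer, rather than a rescaling and permutation of individual units. Zheng, Riccietti and Gribonval (2021) handle these ambiguities for two factors. The same authors (2023) prove uniqueness for $\log_2 n$ factors with the fixed butterfly supports. We know of no earlier theorem that gives a sharp threshold for deep products with unknown supports.

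Technically, the closest work is that of Sharan et al. (2019), who show that a sparse rank factorization remains the sparsest one after compression. A related argument appears in Spielman, Wang and Wright (2012). Our Lemma 2 is a version of their principle, proved by matchings.

We also borrow several general ideas. Comparing unknown supports through the varieties they generate follows Gortler, Theran and Thurston (2019). Bounding a dimension by degeneration is common in the study of secant varieties (Draisma, 2008). The use of one additional generic measurement appears in Breiding et al. (2023). Our expansion condition is a form of the Vosper property of graphs (Hamidoune, Lladó and Serra, 1991).

## 3 Deep Sparse Factorization

This section fixes notation, defines identifiability, and recalls two standard facts.

**Notation.** A *pattern* is a set $G\subseteq[n]\times[n]$, viewed also as a $0/1$ matrix. Throughout, $n\ge2$. A *line* is a row or a column, and $\delta(G)$ is the least number of ones in a line. The pattern is *$k$-regular* if every line has $k$ ones. For a set $S$ of columns, $N(S)$ is the set of rows with a one in some column of $S$. We write $\mathbb R^G$ for the matrices supported within $G$, and $\mathbb R^J$ for the vectors supported within $J\subseteq[n]$. A *monomial* matrix has exactly one non-zero entry in each line.

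**Identifiability.** A *factorization* is a tuple $W=(W_1,\dots,W_L)$ of complex $n\times n$ matrices. Two factorizations are *equivalent* if $W'_\ell=\Pi_{\ell-1}^{-1}W_\ell\Pi_\ell$ for monomial matrices $\Pi_\ell$ with $\Pi_0=\Pi_L=I$. Define

$$\operatorname{cost}(W)=\sum_{\ell=1}^L\big(\|W_\ell\|_0-\#\{\text{non-zero columns of }W_\ell\}\big).$$

Setting an entry to zero never increases the cost. We call $W$ *identifiable from $PM$* if every factorization $W'$ with

$$PW'_1\cdots W'_L=PM\qquad\text{and}\qquad\operatorname{cost}(W')\le\operatorname{cost}(W)$$

is equivalent to $W$.

This definition covers the two usual sparsity constraints. If $W$ has $k$-regular supports, then every factorization with $k$-sparse columns is a competitor. If $P$ and $M$ are invertible, then so are all factors of all competitors, and the cost equals $\sum_\ell\|W'_\ell\|_0-nL$. Identifiability then says that $W$ is the unique minimizer of the total number of non-zero entries.

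**Generic Weights and Measurements.** We call $W$ and $P$ *generic* if the entries of the $W_\ell$ on their supports $G_\ell$, together with the entries of $P$, are real and algebraically independent over $\mathbb Q$. This holds with probability one when they are drawn independently from continuous distributions.

**Background.** We use the following facts.

- **(F1)** The rank of a generic matrix is the size of a largest matching in its support (Edmonds, 1967). By König's theorem, this is the least number of lines covering the support. By Hall's theorem, the columns are independent if $|N(S)|\ge|S|$ for every set $S$ of columns.
- **(F2)** Let $\varphi$ be a polynomial map with coefficients in a field $K\subseteq\mathbb C$, and let $V$ be the Zariski closure of its image. Then $V$ is irreducible and defined over $K$, and $\dim V$ is the largest rank of the differential of $\varphi$. If the coordinates of $x$ are algebraically independent over $K$, then this rank is attained at $x$ and equals $\operatorname{trdeg}_K K(\varphi(x))$. In that case every variety over $K$ that contains $\varphi(x)$ contains $V$, and $\varphi(x)$ is a smooth point of $V$ whose tangent space is the image of the differential at $x$.

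## 4 Theoretical Guarantees

We first treat regular supports, where the threshold is exact, and then Bernoulli supports.

### 4.1 Expander Supports

**Definition 1.** A $k$-regular pattern with $3\le k\le n-3$ is a *two-sided expander* if, for all $r,s\ge2$:

1. every all-zero $r\times s$ submatrix has $r+s\le n-k$;
2. every all-one $r\times s$ submatrix has $r+s\le k$.

The first condition says that

$$|N(S)|\ge\min\{|S|+k,\;n-1\}\qquad\text{whenever }|S|\ge2.\tag{1}$$

The second is the same condition for the complementary pattern. Only additive growth of neighborhoods is required.

**Theorem 1.** *Let $L\ge2$ and let $G_1,\dots,G_L$ be $k$-regular two-sided expanders. Let $W$ be generic with these supports, let $M=W_1\cdots W_L$, and let $P\in\mathbb R^{d\times n}$ be generic, with $d\le n$.*

*(a) If $n\ge L(k-1)+3$ and $d\ge L(k-1)+2$, then $W$ is identifiable from $PM$.*

*(b) If $d\le L(k-1)+1$, then $W$ is not identifiable from $PM$, even among factorizations with $k$-sparse columns.*

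For the uncompressed problem, the theorem gives uniqueness when $L(k-1)\le n-3$ and non-uniqueness when $L(k-1)\ge n-1$. Section 5 shows that uniqueness can fail at the one remaining value. Part (a) excludes complex competitors as well as real ones. In part (b), the competitors we obtain are real when $d\le L(k-1)$, and may be complex when $d=L(k-1)+1$.

We outline the proof of (a) here and give the full proof in Appendix A.

*Proof sketch.* Let $V$ be the variety of products with the true supports, and let $T$ be its tangent space at $M$. The main step is to prove two facts about $T$. First, its dimension equals the number of free parameters. Second, the only elements of $T$ supported on a single row are those obtained by perturbing that row of $W_1$.

To prove them, we add the layers from right to left, and let each layer tend to a permutation matrix once it has been used. After relabeling, the perturbations found so far converge to the space of matrices whose $a$th column is supported on some set $O_a\ni a$. Adding a layer $X$ replaces $\mathbb R^{O_a}$ by $X\mathbb R^{O_a}+\mathbb R^{N(a)}$. By expansion, the only combinations of the columns of $X$ in $O_a$ that are supported on $N(a)$ are the multiples of column $a$. So every column gains exactly $k-1$ dimensions per layer. The argument still works when one row is added to $N(a)$, and this gives the second fact.

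By the first fact, the supports of any competitor generate the same variety $V$. Its perturbations therefore lie in $T$. The second fact then forces its first factor to be either monomial or a permuted and rescaled copy of $W_1$. We remove that factor and repeat.

Finally, $L(k-1)+1$ measurements leave only finitely many candidates for $M$, and one more measurement separates them. $\blacksquare$

### 4.2 Bernoulli Supports

When supports are sampled independently, a second obstruction appears: a hidden unit may have no connections on one side. This and the parameter count determine the two thresholds.

**Proposition 1.** *Fix $\epsilon\in(0,1)$. Let $2\le L\le n$, $1\le k\le n$ and $\log^2n\le d\le n$. Include each position in each $G_\ell$ independently with probability $k/n$, and let $W$ and $P\in\mathbb R^{d\times n}$ be generic. With probability tending to one as $n\to\infty$:*

*(a) if $k\ge(1+\epsilon)\log(nL)$ and $kL\le(1-\epsilon)d$, then $W$ is identifiable from $PM$;*

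*(b) if $k\le(1-\epsilon)\log(nL)$ or $kL\ge(1+\epsilon)d$, then it is not.*

The proof, in Appendix B, uses a version of Theorem 1 for irregular supports.

## 5 Examples

We give two families of supports to which Theorem 1 applies, and then two examples showing the role of its hypotheses. The proofs are in Appendix B.

**Proposition 2.** *(a) Let $n$ be prime and let $A\subseteq\mathbb Z_n$, with $3\le|A|\le n-3$, not be an arithmetic progression. Then $\{(i,j):i-j\in A\}$ is a two-sided expander.*

*(b) For fixed $k\ge4$, a uniformly random $k$-regular pattern is a two-sided expander with probability $1-O(n^{3-k})$.*

For instance, $A=\{0,1,3\}$ gives factors with three entries per line whose product has a unique sparsest factorization at every depth up to $(n-3)/2$. For fixed $k\ge5$, a union bound shows that random regular supports satisfy Theorem 1 with high probability over its whole range of depths.

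**Banded Supports.** Suppose every layer uses $A=\{0,\dots,k-1\}$. Then $M$ has at most $L(k-1)+1$ non-zero cyclic diagonals, so $(M,I,\dots,I)$ has at most $nkL$ non-zero entries and uniqueness fails. This pattern misses the bound (1) by only one.

**The Case $L(k-1)=n-2$.** Take $L=2$ and $n=2k$. Let $G_1$ be a $k$-regular two-sided expander; these exist for all large $k$ (Appendix B.3). Let $G_2$ be the transpose of its complement, which is also one. Then $M$ has zero diagonal, so $(M,I)$ has at most $n^2=2nk$ non-zero entries. Hence the constant $3$ in Theorem 1(a) cannot be lowered.

## 6 Discussion and Conclusion

The dimension count in our proof also has a meaning for circuits. Under the hypotheses of Theorem 1(a), the entries of $M$ have transcendence degree $nL(k-1)+n$. A circuit with $g$ gates of the form $\alpha u+\beta v$ computes a matrix of transcendence degree at most $g+n$, because after rescaling each gate and each output contributes one number. This is a classical argument (Bürgisser, Clausen and Shokrollahi, 1997). So no linear circuit of any shape applies $M$ with fewer additions than the planted network.

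We have shown that, for square factors with expanding or random supports, deep sparse factorization is well-posed up to the limit set by counting parameters. It remains open whether the factors can be found efficiently at such depths. Layers of unequal width and discrete weights are also outside our results.

## References

S. Arora, A. Bhaskara, R. Ge and T. Ma. Provable bounds for learning some deep representations. *ICML*, 2014.

P. Breiding, F. Gesmundo, M. Michałek and N. Vannieuwenhoven. Algebraic compressed sensing. *Applied and Computational Harmonic Analysis*, 2023.

P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

J. Draisma. A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 2008.

J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards B*, 1967.

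S. J. Gortler, L. Theran and D. P. Thurston. Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, 2019.

Y. O. Hamidoune, A. S. Lladó and O. Serra. Vosperian and superconnected abelian Cayley digraphs. *Graphs and Combinatorics*, 1991.

L. Le Magoarou and R. Gribonval. Flexible multilayer sparse approximations of matrices and applications. *IEEE Journal of Selected Topics in Signal Processing*, 2016.

F. Malgouyres. On the stable recovery of deep structured linear networks under sparsity constraints. *MSML*, 2020. arXiv:1706.00342.

F. Malgouyres and J. Landsberg. Multilinear compressive sensing and an application to convolutional linear networks. *SIAM Journal on Mathematics of Data Science*, 2019. arXiv:1703.08044.

B. Neyshabur and R. Panigrahy. Sparse matrix factorization. arXiv:1311.3315, 2013.

V. Sharan, K. S. Tai, P. Bailis and G. Valiant. Compressed factorization: Fast and accurate low-rank factorization of compressively-sensed data. *ICML*, 2019. arXiv:1706.08146.

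D. A. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

A. G. Vosper. The critical pairs of subsets of a group of prime order. *Journal of the London Mathematical Society*, 1956.

N. C. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

L. Zheng, E. Riccietti and R. Gribonval. Identifiability in two-layer sparse matrix factorization. arXiv:2110.01235, 2021.

L. Zheng, E. Riccietti and R. Gribonval. Efficient identification of butterfly sparse matrix factorizations. *SIAM Journal on Mathematics of Data Science*, 2023. arXiv:2110.01230.

## A Proof of Theorem 1: Uniqueness for Deep Products

We prove a statement that allows irregular supports. Write $N_\ell$ for neighborhoods in $G_\ell$, and consider the following conditions on every layer.

- **(E1)** $|N_\ell(S)|>|S|$ for every non-empty proper set $S$ of columns.
- **(E2)** Every all-one $r\times s$ submatrix of $G_\ell$ with $r,s\ge2$ has $r+s\le\delta(G_\ell)$.

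By (E1) and Hall's theorem, each $G_\ell$ contains a permutation matrix $\Sigma_\ell$. In particular, generic factors are invertible. Fix these permutations and put $\Gamma_\ell=\Sigma_\ell\cdots\Sigma_L$ and $\Gamma_{L+1}=I$. Replace $W_\ell$ by $\Gamma_\ell^{-1}W_\ell\Gamma_{\ell+1}$ and $P$ by $P\Gamma_1$. This relabeling does not affect identifiability, and afterwards every $G_\ell$ contains the diagonal. Define

$$\lambda_\ell(a)=\sum_{m=\ell}^L\big(|N_m(a)|-1\big),\qquad\lambda=\max_a\lambda_1(a),\qquad D=n+\operatorname{cost}(W)=\sum_a\big(1+\lambda_1(a)\big),$$

with $\lambda_{L+1}(a)=0$. The last condition is:

- **(E3)** $|N_\ell(S)\setminus N_\ell(a)|>|S|$ whenever $a\notin S$ and $1\le|S|\le\lambda_{\ell+1}(a)$.

We write **(E3′)** for the weaker condition with $\ge$ in place of $>$.

**Theorem 2.** *Assume (E1)–(E3), and let $W$ and $P$ be generic. Then $W$ is identifiable from $M$. It is identifiable from $PM$ if $\lambda+2\le d\le n$.*

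For a tuple $G'$ of patterns, of any length, let $V(G')\subseteq\mathbb C^{n\times n}$ be the Zariski closure of the set of products of matrices supported within $G'$. We begin by counting parameters.

**Lemma 1.** *If a factorization $W'$ has support $G'$, then $\dim V(G')\le n+\operatorname{cost}(W')$.*

*Proof.* Take any factorization with support exactly $G'$; these are dense among those supported within $G'$. Go through all factors but the last, from left to right. Rescale each non-zero column so that its first non-zero entry is $1$, and compensate in the corresponding row of the next factor. The product and the supports do not change, and at most $n+\operatorname{cost}(W')$ free entries remain. $\square$

### A.1 The Tangent Space

The next lemma is where expansion and genericity rule out sparse combinations of columns, as in Sharan et al. (2019).

**Lemma 2.** *Let $X$ be generic with support $G_\ell$, and let $a\in O\subseteq[n]$ with $|O|=1+\lambda_{\ell+1}(a)$. Assume either (E3′) and $J=N_\ell(a)$, or (E3) and $J=N_\ell(a)\cup\{i\}$ for some row $i$. Then*

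$$\dim\big(X\mathbb R^O+\mathbb R^J\big)=\lambda_{\ell+1}(a)+|J|.$$

*Proof.* In both cases $|N_\ell(S)\setminus J|\ge|S|$ for all $S\subseteq O\setminus\{a\}$. By (F1), the columns of $X$ in $O\setminus\{a\}$ remain independent after the rows $J$ are deleted. Column $a$ lies in $\mathbb R^J$. $\square$

For a real tuple $X=(X_\ell,\dots,X_L)$ supported within $(G_\ell,\dots,G_L)$, let $T_\ell(X)$ be the image of the differential of the product map. Thus $T_L=\mathbb R^{G_L}$ and

$$T_\ell(X)=X_\ell\,T_{\ell+1}(X_{\ell+1},\dots,X_L)+\mathbb R^{G_\ell}X_{\ell+1}\cdots X_L.\tag{2}$$

Consider all pairs $(X_\ell\cdots X_L,\,U)$ in which $U$ is a subspace of $T_\ell(X)$. An *$\ell$-limit* is a point in the closure of this set of pairs. Subspaces converge in the usual topology of the Grassmannian, so they keep their dimension. A limit of $\ell$-limits is again an $\ell$-limit.

If $(A,U)$ is an $\ell$-limit and $\Delta$ is an invertible diagonal matrix, then so is $(\Delta A\Delta^{-1},\Delta U\Delta^{-1})$. Indeed, multiplying $X_\ell$ by $\Delta$ on the left and $X_L$ by $\Delta^{-1}$ on the right preserves the supports and conjugates both the product and $T_\ell$.

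**Lemma 3.** *If $(I,U)$ is an $(\ell+1)$-limit and $X\in\mathbb R^{G_\ell}$, then $(X,\,XU+\mathbb R^{G_\ell})$ is an $\ell$-limit.*

*Proof.* Choose tuples $X^{(j)}$ with products $A_j\to I$, and subspaces $U_j\subseteq T_{\ell+1}(X^{(j)})$ with $U_j\to U$. Choose a basis $XY_m+Z_m$ of $XU+\mathbb R^{G_\ell}$, with $Y_m\in U$ and $Z_m\in\mathbb R^{G_\ell}$. Take $Y_m^{(j)}\in U_j$ converging to $Y_m$.

By (2), the matrices $XY_m^{(j)}+Z_mA_j$ lie in $T_\ell(X,X^{(j)})$. They converge to the chosen basis, so they are eventually independent and their spans converge to $XU+\mathbb R^{G_\ell}$. The products $XA_j$ converge to $X$. $\square$

For subspaces $U_1,\dots,U_n\subseteq\mathbb R^n$, write $\langle U_a\rangle$ for the space of matrices whose $a$th column lies in $U_a$ for every $a$.

**Lemma 4.** *Assume (E3′). For every $\ell$ there are sets $O_a\ni a$ with $|O_a|=1+\lambda_\ell(a)$ such that $(I,\langle\mathbb R^{O_a}\rangle)$ is an $\ell$-limit.*

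*Proof.* For $\ell=L$, take $X_L=I$ and $O_a=N_L(a)$.

Suppose sets $O_a$ are given for $\ell+1$, and let $X$ be generic with support $G_\ell$. By Lemma 3, $(X,\langle U_a(X)\rangle)$ is an $\ell$-limit, where

$$U_a(X)=X\mathbb R^{O_a}+\mathbb R^{N_\ell(a)}.$$

This space contains the basis vector $e_a$, and by Lemma 2 it has dimension $1+\lambda_\ell(a)$.

Since $G_\ell$ contains the diagonal, we can let $X\to I$ through generic matrices. Grassmannians are compact, so along a subsequence each $U_a(X)$ converges to a space $U_a\ni e_a$ of the same dimension. Hence $(I,\langle U_a\rangle)$ is an $\ell$-limit.

Conjugating by $\Delta_t=\operatorname{diag}(t,t^2,\dots,t^n)$ shows that $(I,\langle\Delta_tU_a\rangle)$ is an $\ell$-limit for every $t>0$. Take a basis of $U_a$ whose vectors have distinct first non-zero positions. As $t\to0$, the space $\Delta_tU_a$ converges to the coordinate subspace on these positions, which still contains $e_a$. These positions form the new set $O_a$. $\square$

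Let $T=T_1(W)$ and $M_2=W_2\cdots W_L$, with $M_2=I$ if $L=1$. Let $E_i$ be the space of matrices supported on row $i$.

**Lemma 5.** *Assume (E3). Then $\dim V(G)=\dim T=D$. For every row $i$,*

$$T\cap E_i=\big(\mathbb R^{G_1}\cap E_i\big)M_2.$$

*Proof.* Lemma 4 with $\ell=1$ gives a tuple $X$ with $\dim T_1(X)\ge D$. Lemma 1 and (F2) now give the first claim.

The second claim is immediate for $L=1$, so let $L\ge2$. Let $\rho$ be the number of ones in row $i$ of $G_1$. Take the sets $O_a$ of Lemma 4 for $\ell=2$, and a generic $X_1$ with support $G_1$. By Lemma 3, the space $U=\langle X_1\mathbb R^{O_a}+\mathbb R^{N_1(a)}\rangle$ is a limit of subspaces of spaces $T_1(X)$. By Lemma 2,

$$\dim(U+E_i)=\sum_a\big(\lambda_2(a)+|N_1(a)\cup\{i\}|\big)=D+n-\rho.$$

Linear independence is an open condition, so $\dim(T_1(X)+E_i)\ge D+n-\rho$ for some $X$. This dimension is the rank of a matrix whose entries are integer polynomials in $X$. The same inequality therefore holds at the generic point $W$, and

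$$\dim(T\cap E_i)=D+n-\dim(T+E_i)\le\rho.$$

The space $(\mathbb R^{G_1}\cap E_i)M_2$ lies in $T\cap E_i$ and has dimension $\rho$, so the two are equal. $\square$

The identity in Lemma 5 persists when we take complex spans, and we use it in that form below.

### A.2 Recovering the Factors

We first show that a single layer cannot be split within its own support.

**Lemma 6.** *Let $X$ be generic with a support $H$ that satisfies (E1) and (E2). Suppose $X=BC$ for complex $n\times n$ matrices $B$ and $C$, and that each of the $n$ terms $(Be_u)(e_u^{\top}C)$ is supported within $H$. Then $B$ or $C$ is monomial.*

*Proof.* Since $X$ is invertible, so are $B$ and $C$. The support of term $u$ is thus a non-empty $r_u\times s_u$ rectangle. Call the term *horizontal* if $r_u=1$, *vertical* if $r_u\ge2$ and $s_u=1$, and *wide* otherwise. Let $J$ be the set of rows carrying horizontal terms, $S$ the set of columns carrying vertical terms, and $t$ the number of wide terms. Then $|J|+|S|+t\le n$.

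Deleting $J$ and $S$ from $X$ leaves a generic matrix of rank at most $t$. By (F1), its support is covered by at most $t$ lines. So $H$ has a cover by at most $n$ lines that includes $J$ and $S$.

If the set $S'$ of columns outside this cover were non-empty and proper, the cover would have at least $n-|S'|+|N(S')|>n$ lines. The cover therefore consists only of columns or only of rows. Hence $J=\emptyset$ or $S=\emptyset$.

Suppose $J=\emptyset$. At least $t$ columns lie outside $S$. They contain at least $t\delta(H)$ algebraically independent entries, each of which is a sum of entries of wide terms. By (E2), the entries of a wide term are polynomials in $r_u+s_u-1\le\delta(H)-1$ numbers. So $t\delta(H)\le t(\delta(H)-1)$, and $t=0$. All terms are then vertical, and $C$ is monomial.

If $S=\emptyset$, the same count on the rows outside $J$ gives $t=0$. All terms are then horizontal, and $B$ is monomial. $\square$

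**Lemma 7.** *Assume (E1)–(E3). Let $M=W'_1\cdots W'_{L'}$, where $L'\ge1$, no factor is monomial, and $\operatorname{cost}(W')\le\operatorname{cost}(W)$. Then $L'=L$ and $W'$ is equivalent to $W$.*

*Proof.* We use induction on $L$. Let $G'$ be the support of $W'$. The variety $V(G')$ is defined over $\mathbb Q$ and contains $M$, so it contains $V(G)$ by (F2). Lemmas 1 and 5 give

$$D=\dim V(G)\le\dim V(G')\le n+\operatorname{cost}(W')\le D.$$

Thus $\operatorname{cost}(W')=\operatorname{cost}(W)$, and $V(G')=V(G)$ by irreducibility.

Put $M'_2=W'_2\cdots W'_{L'}$ and $C=M'_2M_2^{-1}$, so that $W_1=W'_1C$. Let $(i,u)\in G'_1$. Varying this entry of $W'_1$ traces a line through $M$ inside $V(G')=V(G)$. Its direction is

$$e_ie_u^{\top}M'_2=(e_ie_u^{\top}C)M_2.$$

By (F2) this direction lies in $T$, and it is supported on row $i$. By Lemma 5, $e_ie_u^{\top}C$ is supported within $G_1$. As this holds for every $(i,u)\in G'_1$, each term $(W'_1e_u)(e_u^{\top}C)$ is supported within $G_1$. Since $W'_1$ is not monomial, Lemma 6 shows that $C$ is.

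So $W'_1=W_1C^{-1}$ has the same cost as $W_1$, and the remaining factors of $W$ and $W'$ have equal total cost. Every factor on either side is invertible and not monomial, and hence has positive cost. Therefore $L'=1$ if and only if $L=1$, in which case $W'_1=M=W_1$.

Otherwise, apply the induction hypothesis to $M_2=(C^{-1}W'_2)W'_3\cdots W'_{L'}$. This is allowed because $(G_2,\dots,G_L)$ also satisfies (E1)–(E3). $\square$

### A.3 Compressed Measurements

**Lemma 8.** *Assume (E3′) and $\lambda+1\le d\le n$. Let $P_0$ consist of the first $\lambda+1$ rows of $P$, and let $K=\mathbb Q(P_0)$. Then the differential of $X\mapsto P_0X_1\cdots X_L$, on tuples supported within $G$, has largest rank $D$. In particular, $\operatorname{trdeg}_KK(P_0M)=D$.*

*Proof.* Any $\lambda+1$ columns of $P_0$ are independent. So multiplication by $P_0$ is injective on the $D$-dimensional space $\langle\mathbb R^{O_a}\rangle$ that Lemma 4 gives for $\ell=1$. It is then injective on all nearby subspaces, one of which lies in some $T_1(X)$. The rank at this $X$ is at least $D$. Lemma 1 gives the upper bound, and (F2) gives the last claim. $\square$

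*Proof of Theorem 2.* Let $W'$ be a factorization of $M$ with $L$ factors and $\operatorname{cost}(W')\le\operatorname{cost}(W)$. The matrix $M$ is not monomial, since its entries have transcendence degree $D>n$. We can therefore absorb all monomial factors of $W'$ into non-monomial ones, which does not change the cost. By Lemma 7, the result still has $L$ factors. So nothing was absorbed, and $W'$ is equivalent to $W$.

Now let $\lambda+2\le d\le n$. Suppose that $\operatorname{cost}(W')\le\operatorname{cost}(W)$ and that the product $M'$ of $W'$ satisfies $PM'=PM$. It suffices to show that $M'=M$.

By Lemma 1, $\operatorname{trdeg}_KK(M')\le D$. The field $K(M')$ contains $K(P_0M')=K(P_0M)$, which has transcendence degree $D$ over $K$ by Lemma 8. Hence the entries of $M'$ are algebraic over $K(P_0M)\subseteq K(W)$.

Let $q$ be row $\lambda+2$ of $P$. Its entries are algebraically independent over $K(W)$, and hence linearly independent over the algebraic closure of $K(W)$. Since $q(M-M')=0$, we conclude that $M'=M$. $\square$

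### A.4 Completing the Proof

**Lemma 9.** *For any supports, if $\sum_\ell|G_\ell|>nd+n(L-1)$, then there is a real factorization supported within $G$ that gives the same $PM$ and is not equivalent to $W$.*

*Proof.* Near the generic point $W$, the real map $X\mapsto PX_1\cdots X_L$ has constant rank, which is at most $nd$. Its fiber through $W$ is therefore locally a manifold of dimension greater than $n(L-1)$. The Zariski closure of this manifold has complex dimension greater than $n(L-1)$. The equivalence class of $W$ is a finite union of images of $(\mathbb C^*)^{n(L-1)}$ under rational maps, so it cannot contain the manifold. $\square$

*Proof of Theorem 1.* Here $\lambda=L(k-1)$ and $\lambda_{\ell+1}(a)\le(L-1)(k-1)$. Condition (E2) is part of Definition 1. Condition (E1) follows from (1) when $2\le|S|\le n-2$, and from $k\ge2$ when $|S|$ is $1$ or $n-1$.

(a) The bound on $n$ gives $\lambda_{\ell+1}(a)\le n-k-2$. For $S$ as in (E3), inequality (1) gives $|N_\ell(S\cup\{a\})|\ge|S|+1+k$. Removing the $k$ rows of $N_\ell(a)$ proves (E3), and Theorem 2 applies.

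(b) If $d\le L(k-1)$, then $nkL\ge nd+nL$ and Lemma 9 applies.

Now let $d=L(k-1)+1$. Since $d\le n$, we have $\lambda_{\ell+1}(a)\le n-k$. For $a\notin S$ and $1\le|S|\le n-k-1$, inequality (1) gives $|N_\ell(S\cup\{a\})|\ge|S|+k$. The same bound holds for $|S|=n-k$, because any $n-k+1$ columns meet every row. So (E3′) holds for any $L$ two-sided expanders of degree $k$.

As $\binom nk>n$, some set of $k$ rows is not the support of a column of $G_1$. Permute the rows of $G_1$ to obtain a pattern $G'_1$ in which it is, and let $G'=(G'_1,G_2,\dots,G_L)$.

We have $D=nd$ and $P_0=P$. By Lemma 8 for $G'$, the map $X\mapsto PX_1\cdots X_L$ on complex tuples supported within $G'$ has dense image. By Chevalley's theorem, this image contains the complement of a hypersurface defined over $K$. By Lemma 8 for $G$, the matrix $PM$ lies on no such hypersurface. So some $W'$ supported within $G'$ gives the same $PM$. It is not equivalent to $W$, since $G'_1$ contains no column permutation of $G_1$. $\square$

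## B Proofs for Random and Explicit Supports

### B.1 Proof of Proposition 1

*Part (a).* Put $p=k/n\le1/2$. Choose $\gamma\in(0,1)$ with $(1+\epsilon)(1-\gamma+\gamma\log\gamma)\ge1+\epsilon/2$, and set

$$h=0.4\gamma k,\qquad\eta=\min\{\epsilon/2,\;0.4\gamma/e^2\}.$$

For a single pattern, with $\delta=\delta(G_\ell)$, each of the following properties fails with probability $o(1/L)$.

**(P1)** *$\delta\ge\gamma k$.* By the Chernoff bound, a given line has fewer than $\gamma k$ ones with probability at most $e^{-k(1-\gamma+\gamma\log\gamma)}\le(nL)^{-1-\epsilon/2}$. There are $2n$ lines.

**(P2)** *Any two rows, and any two columns, share at most $0.6\delta$ ones.* If $k\le n^{1/4}$, a given pair shares at least nine ones with probability at most $(np^2)^9\le n^{-4.5}$, while $\delta\to\infty$ under (P1). If $k>n^{1/4}$, Chernoff bounds show that $\delta\ge0.9k$ and that all pairs share at most $0.54k$ ones, except with probability $n^2e^{-\Omega(k)}$.

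**(P3)** *For $1\le t\le\eta n$, every $t\times t$ submatrix has fewer than $ht$ ones.* Only $t\ge h$ matters. Put $x=etp/h=et/(0.4\gamma n)\le1/e$. The failure probability for a given $t$ is at most

$$\binom nt^2x^{ht}\le\Big[\Big(\frac{e^2}{0.4\gamma}\Big)^2x^{h-2}\Big]^t\le\big(C_\gamma e^{-h}\big)^t$$

for a constant $C_\gamma$. The sum over $t\ge h$ is $e^{-\Omega(\log^2n)}$.

**(P4)** *No all-zero submatrix has at least $\eta n$ rows and at least $\eta n$ columns.* The failure probability is at most $4^ne^{-\eta^2kn}$.

**(P5)** *No all-one submatrix has at least $h$ rows and at least $h$ columns.* With $m=\lceil h\rceil$, the failure probability is at most $(n^2p^m)^m$. In both ranges of $k$ considered in (P2), $p^m\le n^{-4}$ for large $n$.

With high probability all $L$ patterns have these five properties. We now verify the hypotheses of Theorem 2.

For (E1), suppose $S$ is non-empty and proper and $N(S)\subseteq J$ with $|J|=|S|$. The submatrix $J\times S$ has at least $\delta|S|\ge h|S|$ ones, so $|S|>\eta n$ by (P3). The rows outside $J$ have all their ones outside $S$, so likewise $n-|S|>\eta n$. The zero submatrix $([n]\setminus J)\times S$ then contradicts (P4).

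For (E2), an all-one submatrix with both sides at least two has longer side at most $0.6\delta$ by (P2). Its shorter side is less than $h\le0.4\delta$ by (P5).

Choose $\Sigma_\ell$ as a function of $G_\ell$ alone, taking the identity if $G_\ell$ has no perfect matching. The column of $G_\ell$ that receives the label $a$ depends only on $G_{\ell+1},\dots,G_L$. So $\sum_\ell|N_\ell(a)|$ is binomial, with mean $kL\le(1-\epsilon)d$. It exceeds $(1-\epsilon/2)d$ with probability $e^{-\Omega(\epsilon^2d)}=o(1/n)$. With high probability, therefore, $\lambda+2\le d$ and

$$|N_\ell(a)|+\lambda_{\ell+1}(a)\le(1-\eta)n\qquad\text{for all }\ell\text{ and }a.\tag{3}$$

Suppose $a$ and $S$ violate (E3), so that $|N_\ell(S)\setminus N_\ell(a)|\le|S|$. By (P2), each column of $S$ has at least $0.4\delta\ge h$ ones outside $N_\ell(a)$. Hence $|S|>\eta n$ by (P3). By (3), at least $\eta n$ rows lie outside $N_\ell(S)$. This contradicts (P4), so Theorem 2 applies.

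*Part (b).* Suppose first that $k\le(1-\epsilon)\log(nL)$. For odd $\ell<L$ and $u\in[n]$, consider the event that column $u$ of $W_\ell$ is zero and row $u$ of $W_{\ell+1}$ is not. These events are independent, and there are at least $nL/3$ of them. For large $n$, each has probability at least $(1-1/e)(nL)^{-1+\epsilon/2}$. So one of them occurs with high probability. Setting that row to zero preserves $M$, does not increase the cost, and gives an inequivalent factorization.

In the remaining case, $k>(1-\epsilon)\log(nL)$ and $kL\ge(1+\epsilon)d$. With high probability $\sum_\ell|G_\ell|=(1+o(1))nkL$, which exceeds $nd+nL$. Lemma 9 applies. $\square$

### B.2 Proof of Proposition 2

(a) Let $n$ be prime and let $Y,Z\subseteq\mathbb Z_n$ have at least two elements each. The Cauchy–Davenport theorem states that $|Y+Z|\ge\min\{n,|Y|+|Z|-1\}$. Vosper's theorem (1956) states that if $|Y+Z|=|Y|+|Z|-1\le n-2$, then $Y$ and $Z$ are arithmetic progressions with a common difference.

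Let $k=|A|$, and let $J\times S$ be an $r\times s$ submatrix with $r,s\ge2$. If it is all-zero, then $|A+S|\le n-r\le n-2$. Since $A$ is not a progression, $|A+S|\ge k+s$. Hence $r+s\le n-k$.

If it is all-one, then $J-S\subseteq A$. If also $r+s>k$, then Cauchy–Davenport forces $J-S=A$ and $k=r+s-1$. By Vosper's theorem $A$ is then a progression, a contradiction.

(b) We use the bipartite configuration model. For fixed $k$ it gives a simple graph with probability bounded away from zero, and it is uniform conditioned on this event (Wormald, 1999).

If the first condition of Definition 1 fails, there is an all-zero $r\times s$ submatrix with $r+s=n-k+1$ and $r,s\ge2$. By symmetry we may take $s\le n/2$. Its columns have all their neighbors among $m=s+k-1$ rows. For a given $s$, this has probability at most

$$\binom ns\binom nm\frac{\binom{km}{ks}}{\binom{kn}{ks}}=O\Big(s^{k^2}n^{k-1}\binom ns^{2-k}\Big),$$

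where we used $\binom nm\le n^{k-1}\binom ns$ and $\binom{kn}{ks}\ge\binom ns^k$. Put $s_0=k^2+2k$. Each term with $2\le s\le s_0$ is $O(n^{3-k})$. For the other terms $\binom ns\ge\binom n{s_0}$, so their sum is $O(n^{-k})$.

If the second condition fails, there is an all-one $r\times s$ submatrix with $r+s=k+1$ and $r,s\ge2$. The expected number of these is $O(n^{r+s-rs})=O(n^{3-k})$, since $rs\ge2(k-1)$. $\square$

### B.3 Two-Sided Expanders with $n=2k$

Let $B\in\{0,1\}^{k\times k}$ be uniformly random, and let $\bar B$ be its complement. The pattern $\begin{pmatrix}B&\bar B\\\bar B&B\end{pmatrix}$ is $k$-regular. It fails Definition 1 only if it has a constant $r\times s$ submatrix with $r+s=k+1$ and $r,s\ge2$. By symmetry take $s\le r$.

Such a submatrix cannot use both rows, or both columns, that come from the same line of $B$. There are at most $2^{k+1}k^{2s}$ submatrices with this restriction, and each is constant with probability $2^{1-rs}$. The resulting bound is $O(k^42^{-k})$ for $s=2$, and at most $2^{k+2}(k^22^{-k/2})^s$ for $s\ge3$. The sum tends to zero as $k\to\infty$. $\square$

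## C Stability under Noise

Identifiability extends to approximate factorizations. The constants below depend on $W$ and $P$, and we do not estimate them.

**Proposition 3.** *Under the hypotheses of Theorem 2, with $\lambda+2\le d\le n$, there are $\tau_0,\kappa>0$ with the following property. If $\operatorname{cost}(W')\le\operatorname{cost}(W)$ and*

$$\tau=\|PW'_1\cdots W'_L-PM\|_F\le\tau_0,$$

*then $W'$ is equivalent to a factorization within distance $\kappa\tau$ of $W$.*

*Proof.* There are finitely many possible supports $G'$, so fix one. The proof of Lemma 1 gives an affine family $W(\theta)$, $\theta\in\mathbb C^{D'}$ with $D'\le D$, of factorizations supported within $G'$. Every factorization with support $G'$ is equivalent to a member of this family.

Let $\varphi(\theta)=PW_1(\theta)\cdots W_L(\theta)$, and let $Z$ be the Zariski closure of the image of $\varphi$. Both are defined over $\mathbb Q(P)$. If $PM\notin Z$, then a small enough $\tau_0$ excludes this support.

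Suppose $PM\in Z$. By Lemma 8 and (F2), $PM$ has transcendence degree at least $D$ over $\mathbb Q(P)$. So $D'=\dim Z=D$, and $PM$ lies on no proper subvariety of $Z$ defined over $\mathbb Q(P)$.

In characteristic zero, a dominant map between irreducible varieties of equal dimension is a finite unramified covering over a dense smooth open subset, defined over the same field. This subset of $Z$ contains $PM$. Hence, for small $\tau_0$, every $\theta$ with $\|\varphi(\theta)-PM\|_F=\tau\le\tau_0$ lies within $O(\tau)$ of one of the finitely many points $\theta^*\in\varphi^{-1}(PM)$.

By Theorem 2, each $W(\theta^*)$ is carried to $W$ by an equivalence, which is a fixed linear map. Applying the same map to $W(\theta)$ gives a factorization within $O(\tau)$ of $W$. $\square$
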